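# A short complexity analysis for level-set approximation of noisy functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Croci, Haji-Ali and Powell approximate the zero set of a function from noisy point values by adaptive refinement. They state that an error of order $\varepsilon$ is reached at an expected cost of order $\varepsilon^{-\frac{p+1}{p}(\frac1\beta+\frac{d-1}{\alpha})}$. We give a short, self-contained analysis based on comparing each local approximant with a constant. It proves the error bound for all parameters, and the cost bound for all parameters for which it is true. With the stated refinement criterion, the cost bound needs a condition on the exponents, which we determine exactly. After retuning the algorithm, the same argument gives both bounds with no extra condition.

## 1 Motivation and introduction

This note concerns the approximation of
$$\mathcal L_0=\{x\in\overline D: f(x)=0\},\qquad D\subset\mathbb R^d,$$
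when the values of $f$ have to be estimated, for example by Monte Carlo sampling. Let $\alpha$ be the order of the spatial approximation, and let $\beta$ be the rate at which the $L^p$ sampling error decays with cost. The main result of [1] states that an adaptive algorithm has error $E(D)$ and work $W$ satisfying
$$E(D)\lesssim\varepsilon,\qquad \mathbb E[W]\lesssim\varepsilon^{-\frac{p+1}{p}\left(\frac1\beta+\frac{d-1}{\alpha}\right)}.\tag{1.1}$$

We contribute the following:

- **A short proof.** The central step is to count the refined cells. This count is stated without proof in [1] and derived in two stages in the companion preprint [2, Lemma 3.1, Corollary 3.3]. Here it follows in a few lines from one pathwise inequality, (3.4). We need no extension of operators to spaces of random fields, no balancing of an auxiliary parameter and no recursion for the work.
- **A correction.** With the criterion of [1], the cost bound is false for some admissible parameters, including $p=\alpha=2$. We prove it under condition (3.10) and show that this condition is necessary.
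- **The full parameter range.** A retuned algorithm attains (1.1) for all $d\ge1$, $p\ge1$, $\alpha>1+1/p$ and $\beta>0$. Only the refinement criterion changes, unless $d=1$ and $\beta\ge\alpha p$.

The closest work is [1, 2]. We follow the formulation of [1]; the threshold in [2] is different, and our counterexample does not concern it. Our error estimate condenses the two steps of the proof in [1]. Its underlying device, removing a band around $\mathcal L_0$ and applying Markov's inequality, is standard [3, 5]. Counting cells by the volume of such a band appears, for exact evaluations, in [4, Proposition 3.1] and [2, Lemma 3.1]. Inequality (3.4) is the classical Lebesgue-constant argument. Our simplification is to use it to apply the noise-free count directly to the noisy approximant.

Section 2 describes the algorithm and Section 3 contains the proof. Section 4 treats the parameters excluded by (3.10), and Section 5 concludes.

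## 2 Problem and algorithm overview

Let $D$ be a bounded domain. Fix $1\le p<\infty$, $\alpha>1+1/p$ and $\beta>0$. For $h=1,\frac12,\frac14,\dots$, let $D_h$ be nested meshes of $D$ whose cells satisfy $\operatorname{diam}\square\asymp h$ and $|\square|\asymp h^d$. Thus $D_h$ has $O(h^{-d})$ cells, each with $O(1)$ children. Any other fixed refinement ratio would do as well.

Next to a cell, $h$ denotes the size of its mesh. Sums over $h$ run over these dyadic values, so sums of powers of $h$ are geometric series. Implied constants never depend on the cell, on $h$ or on the tolerance $\varepsilon\in(0,1)$. Put
$$h_L=\varepsilon^{\frac{p+1}{\alpha p}},\qquad \kappa=d+\frac\alpha\beta>1.$$
The cost bound in (1.1) then reads $\mathbb E[W]\lesssim h_L^{1-\kappa}$.

**Algorithm.** Choose a size $h_1\in[h_L,1]$ and thresholds $\tau(\square)\ge0$. Visit each cell of the coarsest mesh as follows.

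1. Compute estimates $\tilde f(x_i)$ at $N$ nodes $x_i\in\overline\square$, and form a local approximant $\hat f^\square=I^\square\tilde f$.
2. Accept the cell if
$$\operatorname{diam}\square\le h_L\quad\text{or}\quad\Big(\operatorname{diam}\square\le h_1\ \text{ and }\ \inf_\square|\hat f^\square|\ge\tau(\square)\Big).\tag{2.1}$$
3. Otherwise, visit its children.

Every visited cell has $h\gtrsim h_L$, so the algorithm terminates. The accepted cells partition $D$, and the output $\hat f$ equals $\hat f^\square$ on each of them. The work $W$ is the total cost of the estimates, and the error is
$$E(D)=\mathbb E\int_D\big|\mathbb I_{f\le0}-\mathbb I_{\hat f\le0}\big|\,\mathrm dx.$$

We regard the estimates as defined on every cell, visited or not, and assume no independence. Since (2.1) is a random event, the error attributed to a single cell is
$$E(\square)=\mathbb E\Big[\mathbb I_{\square\text{ satisfies (2.1)}}\int_\square\big|\mathbb I_{f\le0}-\mathbb I_{\hat f^\square\le0}\big|\,\mathrm dx\Big].$$

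## 3 Analysis

### 3.1 Assumptions

A deterministic family $\gamma(\square)\ge0$ is called *$p$-summable* if $\sum_{\square\in D_h}\gamma^p(\square)\lesssim1$.

**Assumption 3.1 (Function).** The function $f$ is $K$-Lipschitz on $\overline D$, and $|\{|f|\le a\}|\le\rho a$ for all $a>0$.

Since $|D|<\infty$, it is enough to know the last bound for small $a$.

**Assumption 3.2 (Approximation).** The operators $I^\square$ take values in $C^0(\overline\square)$ and satisfy
$$\|I^\square g-I^\square g'\|_{C^0(\overline\square)}\le\Lambda\max_i|g(x_i)-g'(x_i)|.\tag{3.1}$$
They reproduce constants, and $\|f-I^\square f\|_{L^p(\square)}\le\gamma(\square)h^\alpha$ for a $p$-summable $\gamma$.

Here (3.1) is the Lipschitz property used in the proof of the approximation theorem of [1]. The other two properties are the accuracy estimate $\|g-I^\square g\|_{L^p(\square)}\lesssim h^\alpha|g|_{W^{\alpha,p}(\square)}$ of [1], taken for constant $g$ and for $g=f\in W^{\alpha,p}(D)$.

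**Assumption 3.3 (Sampling).** At cost $M$, the estimator achieves $\mathbb E[|\tilde f(x)-f(x)|^p]^{1/p}\le\sigma(x)M^{-\beta}$, where $\sigma>0$ is bounded.

As in [1], we use the budget $M(x_i)\asymp\sigma(x_i)^{1/\beta}h^{-\alpha/\beta}$. A cell then costs $O(h^{-\alpha/\beta})$. Bounding a maximum by a sum of $N$ terms gives
$$\mathbb E[\xi^p]\lesssim h^{\alpha p},\qquad\text{where }\ \xi=\xi(\square)=\max_i|\tilde f(x_i)-f(x_i)|.\tag{3.2}$$

### 3.2 Local approximation

By (3.1), $\hat f^\square$ is a continuous function of $N$ random variables, so it is measurable. Write $e(\square)=\mathbb E[\|f-\hat f^\square\|_{L^p(\square)}^p]^{1/p}$.

**Lemma 3.4 (Local error).** *After enlarging the $p$-summable family $\gamma$, we have*
$$e(\square)\le\gamma(\square)h^\alpha,\qquad|\square|\le\gamma^p(\square).\tag{3.3}$$
*Moreover,*
$$|\hat f^\square(y)-f(x)|\le\Lambda(Kh'+\xi)\qquad\text{for all }x,y\in\overline\square,\tag{3.4}$$
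*where $h'=\operatorname{diam}\square\asymp h$.*

*Proof.* Apply (3.1) with $g=\tilde f$. The choice $g'=f$ gives $\|f-\hat f^\square\|_{L^p(\square)}\le\gamma(\square)h^\alpha+\Lambda|\square|^{1/p}\xi$. By (3.2), this yields (3.3) once a multiple of $|\square|^{1/p}$ is added to $\gamma$. The constant choice $g'\equiv f(x)$ gives (3.4). ∎

### 3.3 Refinement criterion and global convergence

Let $\hat e(\square)$ be any error estimator, possibly random, with $e(\square)\le\hat e(\square)\le\gamma(\square)h^\alpha$ for a $p$-summable $\gamma$. We may use the same $\gamma$ in (3.3). The criterion of [1] is (2.1) with
$$s=(p+1)^{-1/2},\qquad h_1=h_L^s,\qquad\tau(\square)=\big(|\square|^{-1/p}\,\hat e(\square)\big)^{1-s}.\tag{3.5}$$

**Theorem 3.5 (Local and global convergence).** *Under Assumptions 3.1–3.3, the choice (3.5) gives $E(D)\lesssim\varepsilon$. It also gives $E(\square)\le\gamma_E^p(\square)\,\varepsilon$ for a $p$-summable $\gamma_E$.*

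*Proof.* Define $B(\square)$ like $E(\square)$, but integrate only over $\{|f|>\varepsilon\}$. The accepted cells partition $D$, so
$$E(D)\le\rho\varepsilon+\sum_\square B(\square),\tag{3.6}$$
where the sum runs over all cells that can be visited. Cells of diameter greater than $h_1$ contribute nothing, and neither do cells with $e(\square)=0$.

Wherever the two indicators differ, $|f-\hat f^\square|=|f|+|\hat f^\square|$. On the set measured by $B(\square)$, this exceeds $\varepsilon$. If $\operatorname{diam}\square>h_L$, it also exceeds $\tau(\square)$. Markov's inequality, in space and probability together, gives
$$B(\square)\le(e(\square)/\varepsilon)^p\le\gamma^p(\square)\,\varepsilon\,(h/h_L)^{\alpha p}\tag{3.7}$$
and, for any deterministic $t$ with $0<t\le\tau(\square)$,
$$B(\square)\le(e(\square)/t)^p\qquad\text{if }\operatorname{diam}\square>h_L.\tag{3.8}$$

Take $t=(|\square|^{-1/p}e(\square))^{1-s}$. By (3.3) and $h_1^{\alpha sp}=\varepsilon$, the right side of (3.8) is
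$$e(\square)^{sp}|\square|^{1-s}\le\gamma^p(\square)\,\varepsilon\,(h/h_1)^{\alpha sp}.$$
Sum this over the cells with $h_L<\operatorname{diam}\square\le h_1$, and sum (3.7) over those with $\operatorname{diam}\square\le h_L$. Both geometric series are $O(\varepsilon)$, which proves the first claim.

The same bounds give $B(\square)\le C\gamma^p(\square)\varepsilon$. The second claim follows with $\gamma_E^p(\square)=C\gamma^p(\square)+\varepsilon^{-1}|\square\cap\{|f|\le\varepsilon\}|$. ∎

### 3.4 Cost and complexity

Let $m_h$ be the number of cells of $D_h$ on which $\inf_\square|\hat f^\square|<\tau(\square)$. Charge the cost of each visited cell, outside the coarsest mesh, to its parent. A refined cell either has diameter greater than $h_1$, or has diameter greater than $h_L$ and is counted by $m_h$. Hence
$$W\lesssim h_1^{-\kappa}+\sum_{h\gtrsim h_L}h^{-\alpha/\beta}m_h.\tag{3.9}$$

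**Lemma 3.6 (Cell count).** *For any thresholds and any $a\ge h$,*
$$\mathbb E[m_h]\lesssim ah^{-d}+\sum_{\square\in D_h}\mathbb P(\tau(\square)>a).$$

*Proof.* If a counted cell has $\tau(\square)\le a$ and $\xi\le h$, then (3.4) gives $|f|\lesssim a$ on the whole cell. By Assumption 3.1, there are $O(ah^{-d})$ such cells. Each of the $O(h^{-d})$ cells has $\mathbb P(\xi>h)\lesssim h^{(\alpha-1)p}\le h\le a$, by (3.2). The sum accounts for the remaining cells. ∎

**Theorem 3.7 (Total cost complexity).** *Let Assumptions 3.1–3.3 hold, and suppose that*
$$(1-s)\min\{\alpha-1/p,\ \kappa\}\ge1.\tag{3.10}$$
*Then the choice (3.5) gives*
$$\mathbb E[W]\lesssim h_L^{1-\kappa}=\varepsilon^{-\frac{p+1}{p}\left(\frac1\beta+\frac{d-1}{\alpha}\right)}.$$

*Proof.* If $\tau(\square)>h$, then
$$\gamma^p(\square)\ge\hat e(\square)^ph^{-\alpha p}>|\square|\,h^{\frac p{1-s}-\alpha p}\gtrsim h^{d-1},$$
where the last step uses (3.10). By $p$-summability, only $O(h^{1-d})$ cells of $D_h$ can satisfy this. Lemma 3.6 with $a=h$ therefore gives $\mathbb E[m_h]\lesssim h^{1-d}$. Now (3.9) yields $\mathbb E[W]\lesssim h_L^{-s\kappa}+h_L^{1-\kappa}$, and $s\kappa\le\kappa-1$ by (3.10). ∎

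The corresponding cost for a uniform mesh of size $h_L$ is $h_L^{-\kappa}$. Adaptivity thus gains the factor $h_L=\varepsilon^{(p+1)/(\alpha p)}$.

*Remark 3.8.* Exactness on constants cannot simply be dropped. Multiply $I^\square$ by a continuous cutoff with values in $[0,1]$ that vanishes at one point and equals $1$ outside a sufficiently small ball. This preserves (3.1) and the order of the $L^p$ error for $f$, but makes $\inf_\square|\hat f^\square|=0$ on every cell.

## 4 The remaining parameters

The proof for the criterion of [1] is now complete. We show next that (3.10), which does not appear in [1], is necessary for that criterion. We then remove it by retuning the algorithm.

### 4.1 A counterexample

**Proposition 4.1 (Necessity).** *If (3.10) fails, there is a problem satisfying all the assumptions, with an admissible estimator $\hat e$, for which (3.5) gives $W\gtrsim h_L^{1-\kappa-\eta}$ for some $\eta>0$ and all small $\varepsilon$.*

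*Proof.* Let $D=(-1,1)^d$ be meshed by cubes of side $h$. Let $f(x)$ be the first coordinate of $x$, and let $I^\square$ be tensor-product Lagrange interpolation of degree $\lceil\alpha\rceil$. Take $\tilde f=f+\zeta M^{-\beta}$, where $\zeta$ is a random sign and $M=h^{-\alpha/\beta}$. Then
$$\hat f^\square=f+\zeta h^\alpha,\qquad e(\square)=|\square|^{1/p}h^\alpha.$$

The algorithm visits a whole mesh with $h\asymp h_1$, so $W\gtrsim h_L^{-s\kappa}$. This settles the case $(1-s)\kappa<1$.

Otherwise $(1-s)(\alpha-1/p)<1$, and the solution of $\lambda=(1-s)(\alpha-\lambda/p)$ lies in $(0,1)$. Call a cell of $D_h$ *central* if it meets $\{|f|<h^\lambda/2\}$. The central cells have total volume $\asymp h^\lambda$. It is therefore admissible to take $\hat e=h^{-\lambda/p}e$ on them and $\hat e=e$ elsewhere. On a central cell with $h$ small,
$$\inf_\square|\hat f^\square|<h^\lambda/2+h^\alpha\le h^\lambda=\tau(\square).$$

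For small $\varepsilon$, the size $h_1$ is small, so no central cell of diameter greater than $h_L$ is accepted. Parents of central cells are central. The algorithm thus visits $\gtrsim h_L^{\lambda-d}$ cells with $h\asymp h_L$, and $W\gtrsim h_L^{\lambda-\kappa}$. ∎

If $\alpha(1-s)<1$, the failure occurs for *every* admissible $\hat e$. Indeed, $\hat e\ge e$ gives $\tau\ge h^\lambda$ with $\lambda=\alpha(1-s)$, and the same argument applies. For $d=p=\alpha=2$ and $\beta=1/2$, the cost is at least of order $\varepsilon^{-3-\sqrt3/2}\approx\varepsilon^{-3.87}$, whereas (1.1) asserts $\varepsilon^{-3.75}$.

### 4.2 Recovering the rate

As in [2, 3], we now let the threshold depend on both the current and the final mesh size. No error estimator is needed. Note that (3.6)–(3.9) and Lemma 3.6 hold for any $h_1$ and $\tau$.

**Theorem 4.2 (Full parameter range).** *Under Assumptions 3.1–3.3, both bounds in (1.1) hold with the following choices.*

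*(a) If $d\ge2$ or $\beta<\alpha p$, keep the sampling budget and take*
$$h_1=h_L^{1/(p+1)},\qquad\tau=h\,(h/h_L)^{1/p}.$$

*(b) If $d=1$ and $\beta\ge\alpha p$, take*
$$h_1=1,\qquad\tau=h\,(h/h_L)^{1/(2\beta)},\qquad M(x_i)\asymp\sigma(x_i)^{1/\beta}\big(h\,h_L^{\alpha-1}\big)^{-1/\beta}.$$

*Proof.* Only cells with $h\gtrsim h_L$ matter. On these, (3.2) holds in both cases, and so do Lemmas 3.4 and 3.6. Taking $a=\max\{h,\tau\}\lesssim\tau$ gives $\mathbb E[m_h]\lesssim\tau h^{-d}$. By (3.7), the cells with $h\lesssim h_L$ contribute $O(\varepsilon)$ to (3.6).

(a) Use (3.8) with $t=\tau$. Since $\alpha p>p+1$, the other cells contribute at most a constant times
$$h_L\sum_{h\lesssim h_1}h^{\alpha p-p-1}\lesssim h_Lh_1^{\alpha p-p-1}=\varepsilon.$$
The hypothesis of (a) implies $\kappa>1+1/p$. Hence (3.9) gives
$$\mathbb E[W]\lesssim h_L^{-\kappa/(p+1)}+h_L^{-1/p}\sum_{h\gtrsim h_L}h^{1+1/p-\kappa}\lesssim h_L^{1-\kappa}.$$

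(b) Cells with $\operatorname{diam}\square\le h_L$ or $\tau\le2\Lambda K\operatorname{diam}\square$ have $h\lesssim h_L$, so they are already accounted for. If any other cell satisfies (2.1) and contains a sign error, then (3.4) forces $\xi\ge\tau/(2\Lambda)$. The new budget gives $\mathbb E[\xi^p]\lesssim(hh_L^{\alpha-1})^p$, so
$$B(\square)\lesssim|\square|\,h_L^{(\alpha-1)p}(h_L/h)^{p/(2\beta)}.$$
These terms sum to $O(h_L^{(\alpha-1)p})$, which is $O(\varepsilon)$ because $\alpha p>p+1$.

A cell now costs $O\big(h_L^{-\alpha/\beta}(h_L/h)^{1/\beta}\big)$, and $\mathbb E[m_h]\lesssim(h/h_L)^{1/(2\beta)}$. Charging cells to their parents as in (3.9), we obtain
$$\mathbb E[W]\lesssim h_L^{-\alpha/\beta}\Big(1+\sum_{h\gtrsim h_L}(h_L/h)^{1/(2\beta)}\Big)\lesssim h_L^{-\alpha/\beta}=h_L^{1-\kappa}.\qquad∎$$

## 5 Conclusions

A stable operator that reproduces constants keeps $\hat f^\square$ within $O(h+\xi)$ of every value of $f$ on the cell. Counting refined cells therefore reduces to measuring a band around the level set. The rest of the analysis is Markov's inequality and geometric series.

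For the criterion of [1], this proves convergence for all parameters, and the stated cost in exactly the range (3.10) where it is valid. With the choices in Theorem 4.2, the stated error and cost hold throughout the original range.
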